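\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Polylogarithmic Competitive Ratio in Polylogarithmic Amortized Time for the Randomized Online $k$-server Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Randomized $k$-server in Polylogarithmic Amortized Time}
\institute{}
\maketitle

\begin{abstract}
We study how fast a competitive algorithm for the $k$-server problem can answer a query. On trees, Khadiev and Yagafarov implemented the $k$-competitive algorithm of Chrobak and Larmore in $O(k\log k)$ time per query. Randomized algorithms reach polylogarithmic competitive ratios, but the known bounds on their time per query are polynomial. We show that both quantities can be polylogarithmic at once. Our randomized algorithm is $O(\log^2 k\log n)$-competitive against an oblivious adversary, and it names the server to be moved in $O(\log^5 k)$ expected amortized time on a word RAM. Preprocessing takes $O(n)$ time for an unweighted tree with $n$ nodes, and polynomial time for any $n$-point metric with word-size integer distances. On hierarchically separated trees the ratio is $O(\log^2 k)$.
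\end{abstract}

\section{Introduction}\label{sec:intro}

An online algorithm must answer each query before it sees the next one. Its quality is usually measured by the competitive ratio \cite{st85}, which compares its cost with that of the best offline solution. This measure ignores the time spent on computing an answer. We ask how small that time can be for the $k$-server problem. Here $k$ servers occupy points of an $n$-point metric space, such as a tree. Each query is a point to which some server must be sent, and the cost is the total distance traveled.

On trees, the algorithm of Chrobak and Larmore \cite{cl91} has ratio $k$, which is optimal for deterministic algorithms. Its time per query was reduced to $O(k^2+k\log n)$ in \cite{kkmsy}, to $O(k\log^2 n)$ in \cite{ky20}, and to $O(k\log k)$ by Khadiev and Yagafarov \cite{ky24}. The last bound holds after $O(n)$ preprocessing and is independent of the size of the tree. Its authors ask whether $O(k)$ is possible. They also recall that randomization gives polylogarithmic ratios, but they treat only the deterministic case.

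The first polylogarithmic ratio for general metrics is due to Bansal, Buchbinder, M\k{a}dry and Naor \cite{bbmn}. Bubeck, Cohen, Lee, Lee and M\k{a}dry \cite{bcllm} obtained $O(\log^2 k)$ on hierarchically separated trees (HSTs), and hence $O(\log^2k\log n)$ on all metrics. Their algorithm follows a continuous flow, and its discrete version \cite{bgmn} solves a convex program for each query. Coester and Cosson \cite{cc26} achieved the same ratios with time per query polynomial in $n$ and in the bit length of the distances. Two recent preprints \cite{oa1,oa2} give ratio $O(\log^2k)$ on all metrics, which matches the lower bound of \cite{bcr}. The second one has polynomial time per query, with an additive constant that may be very large. To our knowledge, no algorithm for general trees or HSTs was known to combine a polylogarithmic ratio with time sublinear in $k$.

We give a randomized algorithm that processes a query in $O(\log^5k)$ expected amortized time on a word RAM. Against an oblivious adversary it is
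\begin{itemize}
\item $O(\log^2k)$-competitive on HSTs (Theorem~\ref{th:hst});
\item $O(\log^2k\log n)$-competitive on unweighted trees after $O(n)$ preprocessing, and on all metrics with word-size integer distances after polynomial preprocessing (Theorem~\ref{th:main}).
\end{itemize}
Thus we keep the ratios of \cite{bcllm,cc26}, while the time per query becomes polylogarithmic in $k$ and independent of the metric. Compared with \cite{ky24}, the preprocessing time is the same, the query time is exponentially smaller, and the ratio is smaller whenever $\log n=o(k/\log^2k)$. On the other hand, the guarantees of \cite{ky24} are deterministic and worst-case, and our general ratio exceeds that of \cite{oa1,oa2} by a factor $\log n$. Our additive constant is $k^{O(1)}$ times the diameter.

The algorithm has three parts. First, we replace convex optimization by augmenting paths and small integer counters. This gives a fractional solution that changes in few places per query. Second, we round this solution while storing only one configuration. The rounding loses a logarithmic factor on some edges, but the bound on the fractional cost already includes that factor. Third, we confine almost all work to a moving window of $O(\log k)$ levels of the HST. The higher levels are compressed into a virtual tree, as in \cite{ky24}.

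Several ingredients come from earlier work. Our counters are a discrete analogue of the variables of \cite{bbmn,bcllm}, with the exponential rule of weighted paging \cite{bbn}. They are chosen for update by the Harmonic rule \cite{rs94}. The extra half server, the function $\sigma$ that removes it, and the use of logarithms of masses in a potential are from \cite{bcllm}. Discrete masses that move only towards a target appear in \cite{cc26}. The rounding rule is dependent rounding along a binary tree \cite{s01}. Its stability was studied in \cite{chen}, and it was combined with hashing in \cite{naor}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Online Algorithms}
A randomized online algorithm is {\bf $c$-competitive} if there is a constant $\alpha$ such that its expected cost on every input $I$ is at most $c\cdot\OPT(I)+\alpha$. Here $\OPT(I)$ is the optimal offline cost. The input is fixed in advance, that is, the adversary is oblivious. The algorithm has {\bf expected amortized time} $t$ if, after preprocessing, it handles the first $m$ queries in expected time at most $mt$, for every $m$.

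\subsection{Rooted Trees}
We write $p(u)$ for the parent of $u$ and identify a non-root node with the edge above it. A node counts as its own ancestor.

{\bf Level Ancestor (LA) Problem.} Let $\textsc{LA}(v,d)$ be the ancestor of $v$ at depth $d$.

\begin{lemma}[\cite{bf04}]\label{lm:la}
After $O(n)$ preprocessing of an $n$-node tree, $\textsc{LA}$ takes $O(1)$ time.
\end{lemma}

{\bf Scans.} Suppose that each direction of each edge of a tree is \emph{open} or \emph{closed}, and carries $O(1)$ nonnegative integer weights. The \emph{scan} from a node $r$ walks away from $r$ along all open directions and stops at closed ones. It \emph{meets} the directed edges that it passes or stops at.

\begin{lemma}\label{lm:scan}
In a tree with at most $s$ nodes, the following operations can be supported in $O(\log s)$ time each: adding or deleting a leaf; changing the data of an edge; summing a weight over the edges met by a scan; and sampling one of these edges with probability proportional to a weight.
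\end{lemma}
\begin{proof}
We use a top tree \cite{ahlt}. This is a binary hierarchy of height $O(\log s)$ of connected edge sets, called clusters, each with at most two boundary nodes. Linking, cutting, and making a given node a boundary node of the root cluster each take $O(\log s)$ time and $O(\log s)$ joins and splits of clusters.

For each boundary node of a cluster, store the sums for the scan from it inside the cluster, and whether this scan reaches the other boundary node. When two clusters are joined, a scan enters the second one exactly if it reaches their common node. So a join takes $O(1)$ time. To answer a question, make $r$ a boundary node of the root cluster. To sample, descend the hierarchy, choosing each child in proportion to its contribution. \qed
\end{proof}

{\bf Hierarchically Separated Trees.} An HST is a rooted tree $H$ whose leaves have level $0$, whose root has level $D$, and in which a parent is one level above its children. For a node $u$ of level $j$ put $w_u=16^j$. This is the length of the edge above $u$. The points of the metric are the leaves. The constant $16$ is no restriction: rounding distances up turns any finite ultrametric into such an HST, up to scaling and a constant factor.

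A node is named by its level and one fixed leaf below it. Let $\textsc{Anc}(x,j)$ be the ancestor of the leaf $x$ on level $j$. This procedure also gives the parent and one child of any node.

\subsection{$k$-server Problem}
We are given an $n$-point metric with integer distances and diameter $\Delta$, and the initial positions of $k$ servers, where $2\le k\le n$. A query is a point $q$. The algorithm outputs the index of a server, which moves to $q$ at a cost equal to the distance. In the problem on an \emph{unweighted tree}, the points are the nodes and all edges have length one.

We use a word RAM with unit-cost arithmetic on integers of $O(\log(n\Delta))$ bits. For an HST we assume that $16^D$ is such an integer. A uniformly random integer from a given range is drawn in constant time.

\section{Algorithm}

Section~\ref{sec:preproc} reduces the problem to an HST. Section~\ref{sec:query} maintains a fractional solution with $k+\frac12$ servers on the HST. Section~\ref{sec:move} turns it into moves of $k$ actual servers and proves the main theorems.

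\subsection{Preprocessing}\label{sec:preproc}
We use random embeddings into HSTs \cite{b96,frt}. For unweighted trees, the standard method of cutting at randomly shifted depths \cite{kpr} gives an embedding that need not be built explicitly.

\begin{theorem}\label{th:preproc}
One can sample an HST $H$ on the given points such that $16^D=O(\Delta)$, the procedure $\textsc{Anc}$ takes $O(1)$ time, and all points $x,y$ satisfy
\[
\dist(x,y)\le16\dist_H(x,y),\qquad \E\dist_H(x,y)\le O(\log n)\dist(x,y).
\]
This takes $O(n)$ time for an unweighted tree, and time polynomial in $n$ and $\log\Delta$ in general.
\end{theorem}
\begin{proof}
For a tree, choose a root, compute $\Delta$ and all depths $d(x)$, and apply Lemma~\ref{lm:la}. Let $D=\max\{1,\lceil\log_{16}\Delta\rceil\}$, and draw $t$ uniformly from $\{0,\dots,16^D-1\}$. For $j<D$, delete every edge $x$ such that $16^j$ divides $d(x)+t$. The remaining components are the nodes of $H$ on level $j$. These partitions are nested, and the root of $H$ is the whole tree. A component is named by its top node, so for $j<D$
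\[
\textsc{Anc}(x,j)=\textsc{LA}\bigl(x,\max\{0,\;d(x)-((d(x)+t)\bmod16^j)\}\bigr).
\]
A component on level $j$ has diameter at most $2\cdot16^j$, which gives the first inequality. Each edge is deleted on level $j$ with probability $16^{-j}$. Hence $\E\dist_H(x,y)\le2D\dist(x,y)$, and $D=O(\log n)$.

For a general metric, the algorithm of \cite{frt} samples in polynomial time a dominating ultrametric with expected stretch $O(\log n)$. We cap its distances at $\Delta$, round them up to the values $2(16^j-1)/15$, and tabulate $\textsc{Anc}$. \qed
\end{proof}

\subsection{Query Processing}\label{sec:query}

\subsubsection{Masses and Targets}
Let $\gamma(x)=1+\ln(1+x)$, and put
\[
Q=4k^2/\varepsilon,\qquad M=(2k+1)Q,\qquad S=2Q+Q/k,\qquad \Gamma=\gamma(M).
\]
Here $1/\varepsilon=\Theta(\log k)$ is an integer large enough that $\varepsilon\Gamma\le1/16$. One server corresponds to $2Q$ units of mass, and the total mass is $M$. Define
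\[
g(0)=0,\qquad g(c+1)=g(c)+\lceil\varepsilon(S-g(c))\rceil .
\]
Since $0\le S-g(c)\le(1-\varepsilon)^cS$, the first index $L$ with $g(L)=S$ satisfies $\varepsilon L=O(\log k)$. Thus $L=O(\log^2k)$. The last parameter is the window height $W=O(\log k)$, which is fixed in \eqref{eq:W}.

The algorithm keeps a level $f$, called the \emph{floor}, and ignores all nodes below it. Each node $u$ of level at least $f$ has an integer \emph{mass} $z_u\ge0$. The root has mass $M$. Above the floor, the mass of a node is the sum of the masses of its children.

Each non-root node also has integer counters $L\ge c_{u,1}\ge\dots\ge c_{u,2k}\ge0$. Let $\nu_u$ be the number of positive counters. The \emph{target} of $u$ is
\[
Z_u=\sum_j g(c_{u,j})\le S\nu_u .
\]
Two procedures change the counters.
\begin{itemize}
\item $\textsc{Increment}(u,N)$ adds one to each of $c_{u,1},\dots,c_{u,N}$ that is less than $L$.
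\item $\textsc{Decrement}(u)$ subtracts one from each positive counter of $u$.
\end{itemize}
A node is \emph{empty} if its mass and counters are zero.

Initially $f=D$. When the floor rises, the data below the new floor are discarded. When it drops by one, each node on the old floor passes all its mass to one child, and all counters on the new floor are zero.

\subsubsection{Algorithm for Query Processing}
For a query $q$, we collect mass $2Q$ at $r=\textsc{Anc}(q,f)$. In doing so, every mass may only move towards its target. Declare the upward direction of an edge $u$ open if $z_u<Z_u$, and the downward direction open if $z_u>Z_u$. The \emph{region} is the set of nodes reached by the scan from $r$. Mass will travel against the direction of this scan. There are two kinds of \emph{steps}.

\textbf{Transfer.} Suppose that the region contains a node $x\ne r$ on the floor. Let $P^-$ be the set of ancestors of $x$ that are not ancestors of $r$. Let $P^+$ be the set of ancestors of $r$ that are not ancestors of $x$. The procedure $\textsc{Transfer}(x,r)$ subtracts
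\[
\min\Bigl\{2Q-z_r,\ \min_{u\in P^-\cup P^+}|z_u-Z_u|\Bigr\}\ge1
\]
from each mass in $P^-$ and adds it to each mass in $P^+$. The \emph{level} of this step is the highest level in $P^-\cup P^+$.

\textbf{Tick.} Otherwise, let $a$ be the highest node of the region. Let $U$ be the set of nodes outside the region whose parents are in it. We change the counters of one random node of $U\cup\{a\}$, as shown in Algorithm~\ref{alg:query}. The \emph{level} of this step is the level of that node.

\begin{algorithm}[ht]
\caption{$\textsc{ProcessQuery}(q)$. Processing of a query $q$.}\label{alg:query}
\begin{algorithmic}
\State $r\gets\textsc{Anc}(q,f)$
\While{$z_r<2Q$}
  \If{the region contains a node $x\ne r$ of level $f$}
    \State $\textsc{Transfer}(x,r)$
  \Else
    \State $N\gets1+\sum_{u\in U}\nu_u$
    \State $C\gets\{u\in U:\nu_u>0\}$
    \If{$a$ is not the root and $N\le2k$}
      \State $C\gets C\cup\{a\}$
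    \EndIf
    \State choose $u\in C$ with probability proportional to $1/w_u$
    \State \textbf{if} $u=a$ \textbf{then} $\textsc{Increment}(a,N)$ \textbf{else} $\textsc{Decrement}(u)$
  \EndIf
  \State $\ell\gets$ the level of this step
  \If{$\ell\ge f+W$}
    \State $f\gets\ell-W+1$;\quad $r\gets\textsc{Anc}(q,f)$ \Comment{The floor rises}
  \EndIf
\EndWhile
\State send to $q$ a server whose marker is at $r$ \Comment{Section \ref{sec:move}}
\If{$f>0$ and $M$ divides the number of queries so far}
  \State $f\gets f-1$ \Comment{The floor drops}
\EndIf
\end{algorithmic}
\end{algorithm}

At a tick, the subtrees of $r$ and of the nodes of $U$ partition the floor nodes below $a$. Therefore
\begin{equation}\label{eq:cut}
z_a=z_r+\sum_{u\in U}z_u,\qquad z_u\le Z_u\le S\nu_u\quad(u\in U),
\end{equation}
and $z_a\ge Z_a$ unless $a$ is the root.

\begin{lemma}\label{lm:basic}
(i) A nonempty node of mass zero has been incremented during the current query. Each level has at most $M+1$ nonempty nodes.

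(ii) At a tick, $SN>z_a$. If $a$ is the root, then $\sum_{u\in U}z_u>S(k-1)$ and $N>k$. In particular, $C$ is never empty.
\end{lemma}
\begin{proof}
(i) Only ancestors of $q$ are incremented, and those that remain have positive mass when the query ends. A mass can fall to zero only if its target is zero. On each level, at most $M$ nodes have positive mass, and one node is an ancestor of $q$.

(ii) By \eqref{eq:cut}, $S(N-1)\ge\sum_Uz_u>z_a-2Q>z_a-S$. If $a$ is the root, then $z_a-2Q=(2k-1)Q\ge S(k-1)$. Finally, $a\notin C$ implies $N>1$, so some $\nu_u$ is positive. \qed
\end{proof}

\begin{lemma}\label{lm:steps}
During $m$ queries, the floor moves by at most $2m/M$ levels in total, and there are $O(mLW)$ steps. This holds for all random choices.
\end{lemma}
\begin{proof}
There are at most $m/M$ drops. The floor starts at its maximum, so the total rise is also at most $m/M$.

Fix a query and an ancestor $a$ of $q$. During the query, $a$ is not decremented and $z_a$ does not decrease. At most $2Q<S$ units are transferred, so $j=\lfloor z_a/S\rfloor+1$ takes at most two values. Each increment of $a$ has $N\ge j$ by Lemma~\ref{lm:basic}. After $L$ increments with the same $j$ we have $Z_a\ge Sj>z_a$, which prevents another one. So $a$ is incremented at most $2L$ times.

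Split the run at the starts of queries and at the rises of the floor. Each part contains at most $2LW+1$ increments. Hence there are $O(mLW)$ increments in total.

The sum $\sum_uc_{u,1}$ grows only at increments, by at most one, and it falls at each decrement. So there are no more decrements than increments.

A transfer either ends the query or reduces the number of nodes with $z_u\ne Z_u$. This number grows only at ticks, by at most one, and at drops, by at most $M$. So there are $O(mLW)$ transfers. \qed
\end{proof}

\subsubsection{Cost of the Steps}
For a non-root node put
\[
\pi_u=\gamma(z_{p(u)})-\gamma(z_u)=\ln\frac{1+z_{p(u)}}{1+z_u}\ge0 .
\]
The \emph{charge} of a tick at $u$ is $w_u$. We view a transfer as a continuous motion of mass at unit speed, and define its \emph{charge} as
\[
\int\sum_{u\in P^-\cup P^+}w_u(1+\pi_u)\,dt .
\]
The factor $1+\pi_u$ will pay for the rounding. A step of level $\ell$ has charge at least $16^\ell$. Let $\Lambda$ be the total charge.

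Fix an optimal offline solution on $H$, and let it serve each query before we do. Let $y_u$ be the number of its servers in the subtree of $u$. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and put
\[
\psi(x)=\int_0^x\gamma(t)\,dt,\qquad d_u=\min\{z_u-Z_u,\ (1-\varepsilon)(z_u-Z_u)\}.
\]
Our potential is $\Pi=\Psi-\Theta/2+3\Gamma\varepsilon S\,\Phi$, where
\begin{align*}
\Phi&=\sum_uw_u\sum_{j>y_u}c_{u,j},\\
\Psi&=\sum_uw_u\Psi_u,\qquad \Psi_u=\gamma(z_{p(u)})\,d_u^+-\gamma(z_u)\,d_u^--\psi(z_u),\\
\Theta&=\sum_v\frac{w_v}{16}\Bigl(\psi(z_v)-\sum_{u:\,p(u)=v}\psi(z_u)\Bigr).
\end{align*}
Here $u$ ranges over the non-root nodes of level at least $f$, and $v$ ranges over the nodes above the floor.

\begin{lemma}\label{lm:tick}
Given the state before a tick, the expected change of $\Pi$ plus the expected charge is at most zero.
\end{lemma}
\begin{proof}
A tick at $u$ changes only the terms of $u$ in $\Phi$ and $\Psi$. Denote these changes by $w_u\delta\Phi_u$ and $w_u\delta\Psi_u$. Since $u$ is chosen in proportion to $1/w_u$, we must show that
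\begin{equation}\label{eq:drift}
|C|+\sum_{u\in C}\delta\Psi_u+3\Gamma\varepsilon S\sum_{u\in C}\delta\Phi_u\le0 .
\end{equation}
As a function of $d_u$, the term $\Psi_u$ is increasing, with slopes $\gamma(z_u)$ and $\gamma(z_{p(u)})$. Below, primes denote values after the tick.

Consider a decrement of $u\in U$. We have $d_u=z_u-Z_u$ and $d'_u\le(1-\varepsilon)(z_u-Z'_u)$. The definition of $g$ gives $Z_u-Z'_u\le\varepsilon(S\nu_u-Z'_u)+\nu_u$. Hence
\[
d'_u-d_u\le h_u:=\varepsilon(S\nu_u-z_u)+\nu_u .
\]
Since $z_{p(u)}\le z_a$, we obtain
\[
\delta\Psi_u\le\gamma(z_a)h_u,\qquad \delta\Phi_u=-(\nu_u-y_u)^+ .
\]
Both right-hand sides vanish for $u\in U\setminus C$, so we may sum them over all of $U$.

Consider an increment of $a$. We have $d_a=(1-\varepsilon)(z_a-Z_a)$ and $Z'_a-Z_a\ge\varepsilon(SN-Z_a)$. Hence $d'_a\le z_a-Z'_a\le d_a-\varepsilon(SN-z_a)$. As $SN>z_a$, we obtain
\[
\delta\Psi_a\le-\gamma(z_a)\,\varepsilon(SN-z_a),\qquad \delta\Phi_a\le(N-y_a)^+ .
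\]

\emph{Case $a\in C$.} The offline solution has a server at $q$, so $y_a\ge1+\sum_Uy_u$. Thus $(N-y_a)^+\le\sum_U(\nu_u-y_u)^+$, and $\sum_C\delta\Phi_u\le0$. We have $\varepsilon(S-z_r)>4k$ and $N\le2k$, so \eqref{eq:cut} gives
\[
\sum_Uh_u=\varepsilon(SN-z_a)-\varepsilon(S-z_r)+N-1\le\varepsilon(SN-z_a)-2k .
\]
Therefore $\sum_C\delta\Psi_u\le-2k$. Since $|C|\le N\le2k$, inequality \eqref{eq:drift} follows.

\emph{Case $a\notin C$.} Now $a$ is the root or $N>2k$. In both cases $t=N-k\ge1$, and $|C|\le N-1\le kt$. Since $\sum_Uy_u\le k-1$, we have $\sum_C\delta\Phi_u\le-t$. Also
\[
S(N-1)-\sum_Uz_u\le2St .
\]
For the root this follows from Lemma~\ref{lm:basic}, and for $N>2k$ from $N-1\le2t$. Using $2k\le\varepsilon S$, we get
\[
|C|+\sum_C\delta\Psi_u\le kt+\Gamma(2\varepsilon St+kt)\le3\Gamma\varepsilon St .
\]
This proves \eqref{eq:drift}. \qed
\end{proof}

\begin{lemma}\label{lm:transfer}
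A transfer decreases $\Pi$ by at least $1/20$ of its charge.
\end{lemma}
\begin{proof}
The targets and $\Phi$ do not change. Put
\[
A=\sum_{P^-}w_u=\sum_{P^+}w_u,\qquad B_\pm=\sum_{P^\pm}w_u\pi_u,\qquad B=B_-+B_+ .
\]
We bound the time derivative of each $\Psi_u$.
\begin{itemize}
\item If $u\in P^-$, then $z_u\ge Z_u$ and $z_{p(u)}$ does not increase. Hence
$\dot\Psi_u\le-(1-\varepsilon)\gamma(z_{p(u)})+\gamma(z_u)\le-\pi_u+1/16$.
\item If $u\in P^+$, then $z_u\le Z_u$ and $\Psi_u=\gamma(z_u)(z_u-Z_u)-\psi(z_u)$. Hence $\dot\Psi_u=(z_u-Z_u)/(1+z_u)\le0$.
\item Any other $\Psi_u$ can grow only if $v=p(u)$ lies in $P^+$. It then grows at rate $d_u^+/(1+z_v)\le z_u/(1+z_v)$. All such children of $v$ together contribute at most $w_v/16$ to $\dot\Psi$.
\end{itemize}
Thus $\dot\Psi\le-B_-+A/8$. Also $\dot\Theta=\sum_uw_u\pi_u\dot z_u=B_+-B_-$. It follows that $\dot\Pi\le-B/2+A/8$.

Let $u$ and $u'$ be the highest nodes of $P^-$ and $P^+$, and let $v$ be their parent. Since $z_u+z_{u'}\le z_v$ and $z_v\ge1$,
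\[
\pi_u+\pi_{u'}\ge2\ln\frac{1+z_v}{1+z_v/2}\ge2\ln\frac43>\frac8{15}.
\]
As $A\le\frac{16}{15}w_u$, we get $B\ge A/2$. Therefore $\dot\Pi\le-B/4\le-(2A+B)/20$, and $2A+B$ is the rate of the charge. \qed
\end{proof}

Empty nodes contribute nothing to $\Pi$. Each level has at most $M+1$ other nodes, and their masses, targets and counters are $k^{O(1)}$. So there is $K=k^{O(1)}$, independent of $W$, with the following property. For every $j$, the terms of $\Pi$ whose factor $w_u$ or $w_v/16$ is less than $16^j$ have total absolute value at most $K16^j$. We choose $W=O(\log k)$ such that
\begin{equation}\label{eq:W}
16^{W-1}\ge\max\{120K,\ M^2\}.
\end{equation}

\begin{lemma}\label{lm:charge}
Let $F=16^D+16^{1-W}\Lambda$.
\begin{itemize}
\item[(i)] The sum of $16^{\max\{f,f'\}}$ over all floor changes $f\to f'$ is at most $3F$.
\item[(ii)] The sum of $16^f$ over all queries answered with $f>0$ is at most $2MF$.
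\item[(iii)] $\E\Lambda\le O(Q\log^2k)\cdot\OPT+k^{O(1)}16^D$.
\end{itemize}
\end{lemma}
\begin{proof}
Split the run into periods at the rises of the floor. Let $f^*$ be the first floor of a period. A rise caused by a step of level $\ell$ gives $16^{f^*}=16^{1-W}16^\ell$, and that step has charge at least $16^\ell$. So the sum of $16^{f^*}$ over all periods is at most $F$. Within a period the floor only drops, and at most $M$ queries are answered at each positive floor. Summing geometric series gives (i) and (ii).

The offline moves increase $\Phi$ by at most $L\cdot\OPT$ in total. By (i), the floor changes increase $\Pi$ by at most $3KF$. Initially $\Pi=0$, and always $|\Pi|\le K16^D$. The number of steps is bounded, so we may sum Lemmas~\ref{lm:tick} and~\ref{lm:transfer} to get
\[
\tfrac1{20}\E\Lambda\le3\Gamma\varepsilon SL\cdot\OPT+3K\,\E F+K16^D .
\]
By \eqref{eq:W}, $3K\,\E F\le3K16^D+\frac1{40}\E\Lambda$. Since $\Gamma$ and $\varepsilon L$ are $O(\log k)$ and $S\le3Q$, claim (iii) follows. \qed
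\end{proof}

\subsubsection{Virtual Tree}
We now implement the steps in time independent of $D$. The nonempty nodes of each level are kept in a balanced search tree, so a node is found by its name in $O(\log k)$ time.

The counters of $u$ are stored as the sorted list of the $L$ numbers $e_i=|\{j:c_{u,j}\ge i\}|$. Then $\nu_u=e_1$ and $Z_u=\sum_i(g(i)-g(i-1))e_i$. An increment inserts $N$ and removes the smallest entry. A decrement removes the largest entry and appends zero. Both take $O(L)$ time.

Call the levels $f+W$ and higher \emph{frozen}. A step of level $\ell$ changes only levels up to $\ell$, and these levels are unfrozen for the rest of the query. By Lemma~\ref{lm:basic}, every nonempty frozen node therefore has positive mass.

Let $u$ be a nonempty frozen node other than the root. Let $\textsc{Top}(u)$ be its lowest proper ancestor that is the root or has at least two children of positive mass. The \emph{chain} of $u$ is the path from $u$ to $\textsc{Top}(u)$. With $u$ we store
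\begin{itemize}
\item the node $\textsc{Top}(u)$;
\item the lowest edge of the chain that is closed upward, if there is one;
\item the highest edge of the chain that is closed downward, if there is one.
\end{itemize}
Every edge is closed in some direction, so at least one of these two edges exists. When a drop freezes a level, we compute the data of its nodes from those of their parents. The data depend only on that level and higher ones, so they stay correct while the level is frozen.

The \emph{virtual tree} contains the nonempty nodes and the ancestors of $q$ on the levels from $f$ to $\min\{f+W,D\}$. If $f+W<D$, we also follow the pointers $\textsc{Top}$ from the nonempty nodes of level $f+W$ up to the root. This gives $O(M)$ edge-disjoint chains. In each chain we contract all edges except the stored ones. If the ancestor of $q$ on level $f+W$ is empty, its edge is closed in both directions, and we attach this edge directly to the root.

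The scan from $r$ can enter a chain only at one of its ends. It then either passes the whole chain or stops at a stored edge. Hence the scan in the virtual tree finds the same floor nodes, the same node $a$, and the same nonempty members of $U$ as the scan in $H$.

\begin{lemma}\label{lm:time}
The masses and counters can be maintained during $m$ queries in $O(m\log^5k)$ time.
\end{lemma}
\begin{proof}
The virtual tree has $O(MW)$ nodes, so each operation of Lemma~\ref{lm:scan} takes $O(\log k)$ time. We use four weights:
\begin{itemize}
\item the indicator of an open downward edge into a floor node;
\item the indicator of a closed upward edge;
\item the number $\nu_u$ on a closed downward edge $u$;
\item the number $16^D/w_u$ on a closed downward edge $u$ with $\nu_u>0$.
\end{itemize}
With these weights, $O(1)$ operations find $x$, or else find $a$ and $N$ and sample from $C$.

At the start of a query we add $O(W)$ ancestors of $q$. A step of level less than $f+W$ updates or deletes $O(W)$ nodes and changes at most one list of counters. It takes $O(W\log k+L)=O(\log^2k)$ time. By Lemma~\ref{lm:steps}, these steps take $O(m\log^5k)$ time in total.

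After a floor change we rebuild the virtual tree. A change by $i$ levels, together with the step that caused it, takes $O(M(W+i)\log^2k)$ time. By Lemma~\ref{lm:steps}, this is $O(mW\log^2k)$ in total. \qed
\end{proof}

\subsection{Moving the Servers}\label{sec:move}

Each server has a \emph{marker} at some node of $H$. Initially all markers are at the root. They move after each transfer and each floor change. A server itself moves only when it is sent to a query. The masses and counters never depend on the markers, so until Theorem~\ref{th:hst} we condition on their whole history.

\subsubsection{Rounding}
For an integer $i\ge0$ and $0\le t<2Q$, let
\[
\sigma(2Qi+t)=i+(t-Q)^+/Q .
\]
This function is nondecreasing, $\sigma(2Q)=1$, and $\sigma(M)=k$. It also satisfies $\sigma(x)+\sigma(y)\le\sigma(x+y)$. It suffices to check this for $x,y<2Q$. If one of them is at most $Q$, monotonicity applies. Otherwise $\sigma(x)+\sigma(y)=1+(x+y-3Q)/Q\le\sigma(x+y)$.

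We expand the part of $H$ on levels $f$ and higher into a binary tree $\mathcal B$. The \emph{class} of a node $u$ is
\[
\kappa(u)=\lfloor\log_2(1+z_u/(2Q))\rfloor\le\bar\kappa:=\lfloor\log_2(k+1)\rfloor .
\]
Just before $u$ obtains positive mass, it draws a \emph{label} of $\lceil\log_2(2M+2)\rceil$ bits. The label is uniform among the strings not held by siblings of $u$, and drawing it takes $O(1)$ attempts in expectation. It is released when $u$ loses all its mass or is discarded. By symmetry, the labels of any two siblings form a uniformly random pair of distinct strings.

The edges from a node $v$ to its labeled children are replaced by a binary trie. A child $u$ has the address
\[
1^{\,1+\bar\kappa-\kappa(u)}\;0\;\mathrm{label}(u).
\]
The address $0$ leads to an extra leaf, which holds the markers located at $v$ itself. Each trie has height $O(\log k)$.

Each node $b$ of $\mathcal B$ has a \emph{value} $x_b$. A node $u$ of $H$ has value $\sigma(z_u)$. The extra leaf of $v$ has value $\sigma(z_v)-\sum_{p(u)=v}\sigma(z_u)\ge0$. The value of every internal node is the sum of the values of its two children, where a missing child has value zero.

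We define integer \emph{counts} $X_b$ from the top down, starting with $k$ at the root. Let the children of $b$ have values $i_0+\alpha_0$ and $i_1+\alpha_1$, where $i_0,i_1$ are integers and $\alpha_0,\alpha_1\in[0,1)$. They first receive $i_0$ and $i_1$. If $X_b-i_0-i_1=2$, each receives one more. If $X_b-i_0-i_1=1$, a coin $\xi_b$ decides, and child $0$ receives one more exactly if $\xi_b=1$. Given the labels, the coins are independent, and
\begin{equation}\label{eq:theta}
\Pr[\xi_b=1]=\theta_b=\frac{\beta_0}{\beta_0+\beta_1},\qquad
(\beta_0,\beta_1)=\begin{cases}(\alpha_0,\alpha_1)&\text{if }\alpha_0+\alpha_1\le1,\\(1-\alpha_1,1-\alpha_0)&\text{if }\alpha_0+\alpha_1\ge1,\end{cases}
\end{equation}
where $0/0=0$.

By induction, $X_b\in\{\lfloor x_b\rfloor,\lceil x_b\rceil\}$ and $\E X_b=x_b$. Indeed, if this holds for $b$, then the coin is used with probability $\beta_0+\beta_1$, and child $j$ receives one more with probability $\alpha_j$.

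We keep $X_b$ markers at each leaf $b$ of $\mathcal B$. Then the subtree of a node $u$ of $H$ contains $X_u$ markers. In particular, $z_r\ge2Q$ implies that there is a marker at $r$, as Algorithm~\ref{alg:query} requires.

When a transfer or a floor change turns $\theta_b$ into $\theta'_b$, we update the coin. If $\theta'_b>\theta_b$, a zero becomes a one with probability $(\theta'_b-\theta_b)/(1-\theta_b)$. If $\theta'_b<\theta_b$, a one becomes a zero with probability $(\theta_b-\theta'_b)/\theta_b$. Absent nodes have $\theta_b=\xi_b=0$.

We then recompute the counts and match surplus markers with vacancies from the bottom up. After a transfer, exactly $|X'_u-X_u|$ markers cross each edge $u$ of $H$. When the floor rises, the markers below it move up to it.

\subsubsection{Cost and Time of Rounding}
Fix a transfer. Given the labels, the coins before and after it have the same joint distribution as the indicators of $R_b<\theta_b$ and $R_b<\theta'_b$, where the $R_b$ are independent and uniform in $[0,1]$. In the analysis we use these thresholds. They also define counts for all intermediate integer masses, so we can split the transfer into \emph{unit moves}, each of one unit of mass.

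If a unit move changes the class of $u$, then $\sigma(z_u)$ is an integer in the state with the larger $z_u$. Relocating a subtree of integer value within its trie changes no fractional part. It affects only the counts of the trie nodes on the way to its old and new address. So in both states of a unit move we may give each $u$ the address determined by its smaller mass.

With this convention, every value is a multiple of $1/Q$ and changes by at most $1/Q$. For an extra leaf this holds because either $v$ and one child change in the same direction, or $v$ is unchanged and two children change in opposite directions. Thus both values of a node lie between the same two consecutive integers, and its count changes by at most one.

We say that $b$ has a \emph{swap} if the counts of its children change in opposite directions. The absolute changes of these two counts add up to $|X'_b-X_b|$, plus two if $b$ has a swap. Hence, for any set $\mathcal A$ of nodes of $\mathcal B$ with disjoint subtrees,
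\begin{equation}\label{eq:swaps}
\sum_{b\in\mathcal A}|X'_b-X_b|\le2\cdot(\text{number of swaps at proper ancestors of nodes of }\mathcal A).
\end{equation}

\begin{lemma}\label{lm:swap}
In a unit move, the expected number of swaps in the trie of $v$ is
\[
O\Bigl(\frac1Q\sum_{u\in P^-\cup P^+,\ p(u)=v}(1+\pi_u)\Bigr),
\]
where $\pi_u$ may be evaluated at any moment of the move.
\end{lemma}
\begin{proof}
First fix the labels and a node $b$. We show that $b$ has a swap with probability at most $1/Q$. Choose $i_0,i_1$ so that $\alpha_0,\alpha_1\in[0,1]$ in both states. Formula \eqref{eq:theta} still describes the counts when some $\alpha_j=1$, because a node of integer value always receives exactly that value. The sum $\alpha_0+\alpha_1$ is a multiple of $1/Q$ and changes by at most $1/Q$. So one case of \eqref{eq:theta} applies to both states.

A swap requires that $X_b=i_0+i_1+1$ in both states and that $R_b$ lie between $\theta_b$ and $\theta'_b$. The count $X_b$ is independent of $R_b$. So the probability of a swap is at most
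\[
(\beta_0+\beta_1)|\theta_b-\theta'_b|
=\bigl|(\beta_0-\beta'_0)(1-\theta'_b)-(\beta_1-\beta'_1)\theta'_b\bigr|\le1/Q .
\]

A swap also requires that the value of some child of $b$ change, and that neither child have value zero in both states. Apart from $v$ itself, such a node $b$ lies on the way from $v$ to a child $u\in P^-\cup P^+$ whose value changes. It remains to count these nodes for one such $u$.

Call a child $u'$ of $v$ \emph{relevant} if its value is positive in at least one state. Then $z_{u'}\ge Q$ in both states. Hence, throughout the move,
\[
2^{\kappa(u')-1}\le z_{u'}/(2Q)\le2^{\kappa(u')+1}.
\]
The child $u$ is relevant. Put $\rho=z_v/z_u$. At most $2+\log_2\rho$ classes higher than $\kappa(u)$ contain a relevant child. So at most $4+\log_2\rho$ of the nodes in question come before the label of $u$ in its address.

The class of $u$ contains at most $4\rho$ relevant children. For each of them other than $u$, the longest common prefix of its label with that of $u$ has length $j$ with probability at most $2^{-j}$. So the expected number of further nodes is at most
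\[
\sum_{j\ge0}\min\{1,4\rho2^{-j}\}=O(1+\log\rho).
\]
Finally, $\ln\rho\le\pi_u+\ln2$ because $z_u\ge1$. \qed
\end{proof}

\begin{lemma}\label{lm:move}
During $m$ queries, the markers travel an expected distance $O(\Lambda/Q+kF)$. They can be maintained in $O(m\log^5k)$ expected time.
\end{lemma}
\begin{proof}
Apply \eqref{eq:swaps} to the nodes of each level of $H$. A swap in the trie of $v$ then accounts for a distance of at most $2\sum_{j\ge1}w_v16^{-j}$. This is $O(w_u)$ for a child $u$ of $v$. By Lemma~\ref{lm:swap} and the triangle inequality over unit moves, the expected distance for a transfer is $O(1/Q)$ times its charge.

A floor change $f\to f'$ preserves the counts on levels $\max\{f,f'\}$ and higher. So it moves each marker by $O(16^{\max\{f,f'\}})$. By Lemma~\ref{lm:charge}(i), these moves add up to $O(kF)$.

For the time bound, consider a transfer of $\mu\le2Q$ units whose level is less than $f+W$. It affects only a subtree of $\mathcal B$ of height $h=O(W\log k)$. Each class changes at most once during the transfer. So addresses, values and coins change only at $O(h)$ nodes: those on the way to the old and new addresses of $P^-\cup P^+$, and the adjacent extra leaves.

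We recompute the counts from the top of this subtree. We enter any other node only if its count has changed. A unit move causes $O(h/Q)$ swaps in expectation, so by \eqref{eq:swaps} it changes $O(h^2/Q)$ of these other counts. Each leaf gains or loses $O(1)$ markers, and with linked lists the matching takes time linear in the number of visited nodes. The transfer therefore takes $O(h+\mu h^2/Q)$ expected time.

At most $2Q$ units are transferred per query. By Lemma~\ref{lm:steps}, the total is $O(mLWh+mh^2)=O(m\log^5k)$.

For a floor change by $i$ levels, and for a transfer that causes it, we recompute all affected levels. This takes $O(M(W+i)\log k)$ expected time, which is $O(mW\log k)$ in total. \qed
\end{proof}

\begin{theorem}\label{th:hst}
Let $H$ be an HST of height $D$ for which $\textsc{Anc}$ takes $O(1)$ time, for example by table lookup. After $O(k+D)$ initialization, the algorithm processes a query in $O(\log^5k)$ expected amortized time. On every fixed input, its expected cost is at most $O(\log^2k)\cdot\OPT+k^{O(1)}16^D$.
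\end{theorem}
\begin{proof}
Initialization creates the markers, the tables of $g$ and of the powers of $16$, and one search tree per level. The time per query follows from Lemmas~\ref{lm:time} and~\ref{lm:move}.

For the cost, imagine that each marker first walks from the initial position of its server to the root. Imagine also that the marker chosen for a query walks from $r$ to $q$ and back. This trip has length $O(16^f)$, and length zero if $f=0$. By the triangle inequality, each server travels no farther than its marker. Lemmas~\ref{lm:charge}(ii) and~\ref{lm:move} bound the expected cost by
\[
O\bigl(k16^D+\E\Lambda/Q+M\,\E F\bigr).
\]
By \eqref{eq:W}, $MF\le M16^D+\Lambda/Q$. Now apply Lemma~\ref{lm:charge}(iii). \qed
\end{proof}

\begin{theorem}\label{th:main}
For every $n$-point metric with integer distances and diameter $\Delta$, there is a randomized $k$-server algorithm that is $O(\log^2k\log n)$-competitive against an oblivious adversary, with additive constant $k^{O(1)}\Delta$. It processes a query in $O(\log^5k)$ expected amortized time on the word RAM of Section~\ref{sec:prelims}. Preprocessing takes $O(n)$ time for an unweighted tree, and time polynomial in $n$ and $\log\Delta$ in general.
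\end{theorem}
\begin{proof}
Sample $H$ by Theorem~\ref{th:preproc} and run the algorithm of Theorem~\ref{th:hst} on it. The true cost is at most $16$ times the cost in $H$. The input does not depend on $H$. Measuring a fixed optimal solution in $H$ therefore shows that the expected optimum in $H$ is $O(\log n)\cdot\OPT$. Finally, $16^D=O(\Delta)$, and $k+D=O(n)$ for an unweighted tree. \qed
\end{proof}

\section{Conclusion}
A polylogarithmic competitive ratio for the randomized $k$-server problem is achievable with $O(\log^5k)$ expected amortized time per query, whatever the size of the metric. We have not tried to optimize the exponent. We do not know whether polylogarithmic time can be guaranteed for every single query at this ratio. It is also open whether the factor $\log n$ can be removed from the ratio at this speed, even on unweighted trees.

\end{document}
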